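# Finer Rankings Can Give Worse Scores: Sharp Bounds for the Coarse Isotonic Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Isotonic Mechanism calibrates noisy review scores using an author's ranking of her own submissions. It remains truthful when she only sorts her papers into ordered tiers. Su (2022) conjectured that, under Gaussian noise, a tighter correct cone constraint never increases the squared error, so that a finer truthful report is always at least as useful. We show that the conjecture fails among the truthful tier mechanisms themselves, and we determine by how much. With $n$ papers, splitting tiers can multiply the risk by a factor of order $n^{1/3}$, and by no more. This factor is attained for equally spaced or uniformly random qualities.

We then compare worst-case risks over qualities of bounded range. We find the order of the largest increase at every noise level; it peaks at $n^{1/5}$. If the original tiers have equal sizes, the two sharp factors become $n^{1/4}$ and a constant. All upper and lower bounds match up to universal constants.

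## 1. Introduction

Review scores at large machine learning conferences are noisy, and many authors submit several papers whose relative quality they know well. The Isotonic Mechanism of Su (2021, 2022) uses this knowledge. The author ranks her papers, and the conference projects the review scores onto the set of vectors that respect her ranking. An author with additive, nondecreasing, convex utility does best by reporting the true ranking.

A complete ranking may be too much to ask. Su (2022, Section 4) therefore introduced the *coarse Isotonic Mechanism*, in which the author sorts her papers into ordered tiers of prescribed sizes. He proved that it is truthful for every choice of sizes. Incentives thus leave the conference free to choose the tiers, and the choice must rest on accuracy.

### 1.1. Does a finer report help?

Splitting a tier elicits more information and shrinks the set onto which the scores are projected. For two nested cones containing the ground truth, Su (2022, Section 3.1) showed that the smaller cone is asymptotically at least as accurate as the Gaussian noise level tends to zero or to infinity. He conjectured that this extends to other noise levels. The conjecture would turn his result that the complete ranking is the *finest* truthful report into a statement about accuracy.

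We show that the conjectured inequality can fail by a polynomial factor when both cones come from truthful mechanisms.

**Theorem 1.1 (full statement in Theorem 1 in Section 2).** *The largest factor by which splitting tiers can increase the risk of a coarse Isotonic Mechanism on $n$ papers is of order $n^{1/3}$.*

In our example, the noise has unit variance and the qualities are spread evenly over $[0,1]$. One coarse ranking has risk of order $n^{1/3}$, as the complete ranking does. An intermediate ranking, which contains every comparison made by the coarse one, has risk of order $n^{2/3}$.

### 1.2. Is the worst case protected?

One might hope that refinement at least preserves worst-case guarantees. This depends on the noise level $\sigma$ and the range $V$ of the qualities.

**Theorem 1.2 (full statement in Theorem 2 in Section 3).** *If $V/\sigma=n^{-\alpha}$ for a fixed $0<\alpha<1/2$, the largest factor by which splitting tiers can increase the worst-case risk is of order $n^{\min\{\alpha,(1-2\alpha)/3\}}$. If $V\ge\sigma$ or $V\le\sigma/\sqrt n$, it is bounded.*

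The table collects the sharp orders, including those for equal tiers (Theorem 3).

| Tiers before splitting | Risk at a given ground truth | Worst-case risk, least favorable $V/\sigma$ |
|---|---|---|
| Arbitrary sizes | $n^{1/3}$ | $n^{1/5}$ |
| Equal sizes | $n^{1/4}$ | $1$ |

### 1.3. Related work

The closest work is that of Al-Ghattas (2026), who showed that least squares over a smaller compact convex set can have larger risk, both pointwise and in the worst case. His examples, such as a segment inside a triangle or two nested ellipses, have fixed dimension and large noise. They do not arise from a truthful mechanism. Here both sets are cones defined by pairwise comparisons, the ratio grows polynomially with the dimension, and we prove matching upper bounds. We also compare worst-case risks over one common class of ground truths. Fang and Guntuboyina (2019) found a different reversal, caused by misspecification. All of our constraints are correct.

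Yan et al. (2023) extended the complete and coarse mechanisms to exponential families. Wen et al. (2026) studied the mechanism for best paper awards, and Chen et al. (2026) studied the elicitation of tiered rankings through peer agreement.

Several of our tools are classical. Lee (1988) showed that the bias from many incomparable coordinates can spoil the estimate of one coordinate under a tree order. The same bias drives our example. Our use of the min–max formula with martingale inequalities follows Zhang (2002). Approximation by step functions is standard in isotonic regression (Chatterjee et al. 2015, Bellec 2018), as is Gaussian integration by parts (Meyer and Woodroofe 2000). The variational view of least squares behind Lemma 1 is developed by Chatterjee (2014).

### 1.4. Organization of the paper

Section 2 states the pointwise result and describes the construction. Section 3 treats worst-case risk, and Section 4 treats equal tiers and local rankings. The proofs are in Section 5. Section 6 discusses consequences and limitations.

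## 2. The price of refinement

Throughout, $A\lesssim B$ means $A\le CB$ for a universal constant $C$, and $A\asymp B$ means $A\lesssim B\lesssim A$. We write $[n]=\{1,\dots,n\}$, and $x^+$ and $x^-$ for the positive and negative parts of $x$.

An author has $n\ge2$ papers with ground-truth scores $R\in\mathbb R^n$. The conference observes
$$y=R+z,\qquad z\sim\mathcal N(0,\sigma^2 I).$$
A *design* $\mathcal T=(n_1,\dots,n_p)$ is a list of positive tier sizes with sum $n$. The author assigns her papers to these tiers before seeing $y$. By the truthfulness theorem recalled above, we take her report to be correct.

Relabel the papers so that $R_1\ge\dots\ge R_n$. The tiers are then consecutive intervals $I_1,\dots,I_p$ with $|I_j|=n_j$. The mechanism outputs the Euclidean projection $\widehat R$ of $y$ onto
$$S_{\mathcal T}=\{x\in\mathbb R^n:\ x_i\ge x_l\text{ whenever } i\in I_j,\ l\in I_{j+1}\}.$$
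Its risk is $r_{\mathcal T}(R)=\mathbb E\|\widehat R-R\|^2$.

We say that $\mathcal T'$ *refines* $\mathcal T$, written $\mathcal T'\succeq\mathcal T$, if it is obtained by splitting some tiers, possibly none. In that case $R\in S_{\mathcal T'}\subseteq S_{\mathcal T}$. The complete ranking $(1,\dots,1)$ refines every design.

**Theorem 1.** *For all $n\ge2$ and $\sigma>0$,*
$$\max_{\mathcal T'\succeq\mathcal T}\ \sup_R\ \frac{r_{\mathcal T'}(R)}{r_{\mathcal T}(R)}\asymp n^{1/3}.$$
*For all large $n$, there is a pair $\mathcal T'\succeq\mathcal T$, depending only on $n$, such that*
$$r_{\mathcal T}(R)\lesssim\sigma^2n^{1/3}\qquad\text{and}\qquad r_{\mathcal T'}(R)\gtrsim\sigma^2n^{2/3}$$
*at $R_i=\sigma(1-i/n)$. The same bounds hold with probability tending to one if the qualities are drawn independently and uniformly from $[0,\sigma]$.*

**Remark 1.** The upper bound holds with constant $150$, and with $S_{\mathcal T'}$ replaced by any closed convex subset of $S_{\mathcal T}$ that contains $R$.

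### 2.1. The construction

Let $\sigma=1$. We first explain the idea informally. The set of papers with adjusted score above $s$ maximizes $\sum_{i\in U}(y_i-s)$ over sets $U$ made of some top tiers and an arbitrary part of the next tier. A cut inside a tier of size $k$ can keep just the papers with positive noise, which earns a bonus of order $k$.

If neighboring tiers have nearly equal sizes, all nearby cuts earn nearly the same bonus, and it does little harm. Now split most tiers into singletons and keep a few intact. The bonus is available only at the intact tiers, so they attract the cuts. All papers between two intact tiers then receive the same score, although the author ranked them completely.

We use two kinds of initial design. A design is *balanced* if its tier sizes differ by at most one. The top tier of a balanced design contributes risk proportional to its size, so we also need a design with small end tiers. For an integer $1\le k\le n/12$, let
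$$\varepsilon=k/n,\qquad \psi(x)=\min\{x,\,n+1-x\}.$$
The *$k$-tapered* design is built from the top down by giving the tier that starts at index $x$ the size $\lceil\varepsilon\psi(x)\rceil$. This tier always fits in $[n]$. All its tiers have size at most $k$, and those meeting $[n/3,2n/3]$ have size at least $k/4$.

Set $R_i=R_1$ for $i<1$ and $R_i=R_n$ for $i>n$.

**Proposition 1.** *Let $\sigma=1$, $k\le n/12$, $V>0$, and $R_1-R_n\le V$. Then*
$$r_{\mathcal T}(R)\lesssim\sum_{i=1}^n(R_{i-6k}-R_{i+6k})^2+(nV^2)^{1/3}+\log n+\beta,$$
*where $\beta=k^2/n$ if $\mathcal T$ is $k$-tapered, and $\beta=k$ if $\mathcal T$ is balanced with largest tier size $k$.*

Call $R$ *$(k,V)$-spread* if
$$\frac{V(l-i)}{2n}\le R_i-R_l\le\frac{2V(l-i)}{n}\qquad\text{for all } i,l\in[n]\text{ with } l-i\ge k.$$

**Proposition 2.** *There is a universal constant $C_0$ with the following property. Let $\sigma=1$ and*
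$$\min\{k^2/n,\ nV/k,\ n/(kV)\}\ge C_0.\tag{1}$$
*Suppose that all tiers of $\mathcal T$ have size at most $k$, and that those meeting $[n/3,2n/3]$ have size at least $k/4$. Then some $\mathcal T'\succeq\mathcal T$ satisfies $r_{\mathcal T'}(R)\gtrsim kV$ for every $(k,V)$-spread $R$.*

## 3. When does the worst-case risk increase?

Su (2022) measures accuracy uniformly over ground truths of bounded range. Accordingly, let
$$W_{\mathcal T}(V)=\sup\{r_{\mathcal T}(R):\ R_1-R_n\le V\}.$$
The complete ranking has worst-case risk $\lesssim n^{1/3}\sigma^{4/3}V^{2/3}+\sigma^2\log n$ (Zhang 2002).

**Theorem 2.** *Let $n\ge2$ and $V,\sigma>0$. Put $v=V/\sigma$ and*
$$\gamma=\min\Big\{\Big(\frac{nv^2}{\log n}\Big)^{1/2},\ (nv^2)^{1/3},\ \frac1v\Big\}.$$
*Then*
$$\max_{\mathcal T'\succeq\mathcal T}\frac{W_{\mathcal T'}(V)}{W_{\mathcal T}(V)}\asymp\max\{1,\gamma\}.$$

**Remark 2.** The largest order is $n^{1/5}$, attained at $v=n^{-1/5}$. There the proof gives a design with worst-case risk of order $\sigma^2n^{1/5}$ and a refinement with worst-case risk of order $\sigma^2n^{2/5}$. Refining further to the complete ranking restores the order $\sigma^2n^{1/5}$.

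## 4. Extensions

**Equal tiers.** Su (2022, Sections 4 and 5) suggests tiers of equal size, such as deciles. These are protected in the worst case, but not at a given ground truth.

**Theorem 3.** *Let the maxima below range over balanced $\mathcal T$ and arbitrary $\mathcal T'\succeq\mathcal T$. For all $n\ge2$ and $V,\sigma>0$,*
$$\max\ \sup_R\frac{r_{\mathcal T'}(R)}{r_{\mathcal T}(R)}\asymp n^{1/4},\qquad\max\ \frac{W_{\mathcal T'}(V)}{W_{\mathcal T}(V)}\asymp1.$$

**Local rankings.** Su's most general truthful construction for convex utilities divides the papers into fixed groups and elicits a coarse ranking within each group. Theorems 1 and 2 hold unchanged for nested mechanisms in this larger class. The lower bounds use a single group. The upper bounds are proved by bounding the quantity $\mathbb E\Phi$ of Lemma 1, which depends only on the coarser mechanism. That quantity and the risk are additive over groups. So is the worst-case risk, because by translation invariance it is a supremum over $[0,V]^n$.

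## 5. Proofs

By scaling, we take $\sigma=1$. Fix a design $\mathcal T$ and write $S=S_{\mathcal T}$, $r=r_{\mathcal T}(R)$, and $e=\widehat R-R$. For a vector $x$ and a set $A$, let $x(A)=\sum_{i\in A}x_i$ and $\bar x(A)=x(A)/|A|$.

An *upper set* has the form $I_1\cup\dots\cup I_{j-1}\cup A$ with $A\subseteq I_j$. A *lower set* is the complement of an upper set. Let $U_s=\{i:\widehat R_i>s\}$. We use the following standard facts on isotonic regression (Robertson et al. 1988, Chapter 1).

- **(P1)** On each of its level sets, $\widehat R$ equals the average of $y$.
- **(P2)** $\widehat R_i=\min_{L\ni i}\max_{U\ni i}\bar y(U\cap L)$, over lower sets $L$ and upper sets $U$.
- **(P3)** $U_s$ maximizes $\sum_{i\in U}(y_i-s)$ over upper sets $U$.

For $x\in S$, call $[a_j,b_j]=[\min_{I_j}x,\max_{I_j}x]$ the *window* of tier $j$. The windows have disjoint interiors. Moving one coordinate within its window preserves feasibility, which gives a fourth fact.

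- **(P4)** For $i\in I_j$, $\widehat R_i$ is the point nearest to $y_i$ in the $j$th window of $\widehat R$.

For $x\in S$ and $i\in I_j$, let $\tilde x_i$ be the point of $[a_j,b_j]$ nearest to $R_i$. Then
$$\tilde x\text{ is nonincreasing, and }\tilde x_i\text{ lies between }R_i\text{ and }x_i.\tag{2}$$

The projection of a standard Gaussian vector in $\mathbb R^\ell$ onto the nonincreasing vectors has expected squared norm $\sum_{i\le\ell}1/i$ (see Amelunxen et al. 2014). We call this the *harmonic identity*. Let $\Delta$ be the maximum of $|z(J)|$ over intervals $J\subseteq[n]$. Doob's inequality gives $\mathbb E\Delta^2\le16n$. Finally, "by symmetry" refers to reversing the indices and the design and changing the signs of $R$ and $z$.

### 5.1. Proof of Theorem 1

We use two lemmas, proved at the end of this subsection. Define
$$F(x)=2\langle z,x-R\rangle-\|x-R\|^2,\qquad\Phi=\max_{x\in S}F(x).$$

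**Lemma 1.** *If $K$ is closed and convex with $R\in K\subseteq S$, then $\|\mathrm{proj}_K\,y-R\|^2\le\Phi\le2\langle z,e\rangle$.*

The second lemma says that a design can have small risk only if $R$ is close to a vector with few steps.

**Lemma 2.** *We have $r\ge1$. Moreover, there are an integer $m$, a partition of $[n]$ into at most $m$ intervals, and a deterministic vector $u$ constant on each interval, such that $\|u-R\|^2\le m\le4r$.*

*Proof of Theorem 1, upper bound.* We first show that, for every $s$ and every interval $J$,
$$z(U_s\cap J)\le B:=\sqrt n\,\|e\|+2\Delta.\tag{3}$$
If $U_s$ is a union of tiers, the left side is at most $\Delta$. Otherwise, (P4) gives
$$U_s=I_1\cup\dots\cup I_{j-1}\cup\{i\in I_j:y_i>s\}$$
for some $j$. Let $Q$ be the initial interval obtained by replacing $y_i$ with $R_i$ in this expression. Then $z_i>0$ on $U_s\setminus Q$ and $z_i<0$ on $Q\setminus U_s$. Since $Q\setminus J$ consists of at most two intervals,
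$$z(U_s\setminus J)\ge z(Q\setminus J)\ge-2\Delta.$$
By (P1), $z(U_s)=e(U_s)\le\sqrt n\|e\|$. Subtracting proves (3).

Take $m$ and $u$ from Lemma 2, and put $\theta=\widehat R-u$. For $\lambda>0$, let $\xi_i=(|z_i|-\lambda)^+$. Since $\xi_i\le z_i^2/(4\lambda)$,
$$\mathbb E\|\xi\|^2\le n/\lambda^2.\tag{4}$$
Fix an interval $J$ of the partition. For $t>0$, the set $A_t=\{i\in J:\theta_i>t\}$ has the form $U_s\cap J$ and has at most $\|\theta_J\|^2/t^2$ elements. Hence
$$z(A_t)\le\min\{B,\ \lambda\|\theta_J\|^2/t^2\}+\xi(A_t).$$
Integrating over $t>0$ gives
$$\sum_{i\in J}z_i\theta_i^+\le2\sqrt{\lambda B}\,\|\theta_J\|+\sum_{i\in J}\xi_i\theta_i^+.$$
By symmetry, the corresponding bound holds for $-\sum_{i\in J}z_i\theta_i^-$. Summing over $J$, we obtain
$$\langle z,\theta\rangle\le\big(4\sqrt{m\lambda B}+\|\xi\|\big)\|\theta\|.$$
Lemma 2 gives $m\le4r$, $\mathbb E\|\theta\|^2\le9r$, and $\mathbb EB\le9\sqrt{nr}$. Since $\theta-e$ is deterministic, the Cauchy–Schwarz inequality yields
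$$\mathbb E\langle z,e\rangle=\mathbb E\langle z,\theta\rangle\le72\,r\,\lambda^{1/2}(nr)^{1/4}+3\sqrt{nr}/\lambda.$$
At $\lambda=n^{1/6}r^{-1/2}$, the right side equals $75n^{1/3}r$. By Lemma 1, $r_{\mathcal T'}(R)\le\mathbb E\Phi\le150n^{1/3}r$.

*Lower bound.* The trivial refinement handles bounded $n$, so let $n$ be large. A $(k,V)$-spread vector has range at most $2V$ and satisfies
$$\sum_i(R_{i-6k}-R_{i+6k})^2\lesssim k^2V^2/n.\tag{5}$$
Take $k=\lceil n^{2/3}\rceil$, $V=1$, and the $k$-tapered design. Condition (1) holds. For every $(k,1)$-spread $R$, Propositions 1 and 2 give $r_{\mathcal T}(R)\lesssim n^{1/3}$ and $r_{\mathcal T'}(R)\gtrsim n^{2/3}$.

The vector $R_i=1-i/n$ is $(k,1)$-spread. For sorted uniform qualities, $R_i-R_l$ has the law of the $(l-i)$th smallest of $n$ uniform variables. By the binomial Chernoff bounds, each spread inequality fails with probability at most $\exp(-ck)$ for a universal $c>0$. A union bound over the pairs $(i,l)$ finishes the proof. ∎

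*Proof of Lemma 1.* Let $x=\mathrm{proj}_K\,y$. Since $R\in K$, we have $\langle y-x,R-x\rangle\le0$, which is equivalent to $\|x-R\|^2\le F(x)$. Also $F(x)\le\Phi$, since $x\in S$. Finally, $F(\cdot)=\|z\|^2-\|y-\cdot\|^2$, so $\Phi=F(\widehat R)\le2\langle z,e\rangle$. ∎

*Proof of Lemma 2.* By (P1), $e([n])=z([n])$. Thus $\|e\|^2\ge z([n])^2/n$, and $r\ge1$.

Set $t_0=R_1$. Given $t_{l-1}$, stop if $\sum_i((t_{l-1}-R_i)^+)^2<1$. Otherwise, by continuity, choose $t_l<t_{l-1}$ so that the tent function
$$g_l(x)=\big(\min\{x-t_l,\ t_{l-1}-x\}\big)^+$$
satisfies $\sum_ig_l(R_i)^2=1$. Each interval $(t_l,t_{l-1})$ contains some $R_i$, so the process ends with $M\le n$ tents. Round each $R_i$ to the nearest of $t_0,\dots,t_M$, breaking ties upward. The resulting vector $u$ has at most $m=M+1$ constant pieces, and $\|u-R\|^2\le m$. It remains to show that $M\le3r$.

The vectors $f_l=(g_l(R_i))_{i\le n}$ are orthonormal. Let $\Pi$ be the orthogonal projection that averages over each level set of $\widehat R$. For any vector $f$,
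$$\|f-\Pi f\|^2=\sum_{A}\frac1{2|A|}\sum_{i,i'\in A}(f_i-f_{i'})^2,$$
where $A$ ranges over those level sets. The tents are 1-Lipschitz and positive on disjoint intervals, so $\sum_l(g_l(x)-g_l(x'))^2\le(x-x')^2$. Since $\Pi\widehat R=\widehat R$, it follows that
$$\sum_l\|f_l-\Pi f_l\|^2\le\|R-\Pi R\|^2\le\|e\|^2.$$

The map $y\mapsto\widehat R$ is Lipschitz. By (P1), it equals $\Pi y$, where $\Pi$ takes finitely many values. Its Jacobian is therefore $\Pi$ almost everywhere. Gaussian integration by parts, followed by the Cauchy–Schwarz and Bessel inequalities, gives
$$\sum_l\mathbb E\|\Pi f_l\|^2=\sum_l\mathbb E\big[\langle f_l,z\rangle\langle f_l,e\rangle\big]\le\sqrt{Mr}.$$
Together, the last two displays give $M\le r+\sqrt{Mr}$. Hence $M\le3r$. ∎

### 5.2. Proof of Proposition 1

Let $\mu=\mathbb Ez_1^+=1/\sqrt{2\pi}$. If $Z_t$ is a random walk with centered i.i.d. steps of variance at most one, Doob's inequality for the reverse martingale $Z_t/t$ gives
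$$\mathbb E\sup_{t\ge h}(Z_t/t)^2\le4/h.\tag{6}$$
Since $\psi$ is 1-Lipschitz, the tapered design satisfies
$$n_j\le k,\qquad|n_j-\varepsilon\psi(x)|\le1+\varepsilon n_j\quad\text{for all }x\in I_j.\tag{7}$$
We use no other property of that design. Both (7) and balancedness survive reversal, so by symmetry it suffices to bound $\sum_i\mathbb E(e_i^+)^2$.

Put $\beta_i=\varepsilon^2$ in the tapered case and $\beta_i=\min\{1,k^2/i^2\}$ in the balanced case. Then $\sum_i\beta_i\lesssim\beta$. We claim that, for every $i$ and every integer $h\ge6k$,
$$\mathbb E(e_i^+)^2\lesssim(R_{i-h}-R_i)^2+\frac1h+\frac1i+\beta_i.\tag{8}$$
Let $i\in I_j$. Every upper set $U\ni i$ has the form $I_1\cup\dots\cup I_{b-1}\cup A$, with $b\ge j$ and $\emptyset\ne A\subseteq I_b$.

*Case 1: $i>h$.* Let $I_a$ be the first tier contained in $[i-h,n]$. In (P2), use the lower set
$$L=\{l\in I_a:z_l<0\}\cup I_{a+1}\cup\dots\cup I_p.$$
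For $b\ge j$, let $d_b$ count the indices strictly between $I_a$ and $I_b$. Then $|U\cap L|\ge d_b\ge h-3k\ge h/2\ge3k$, and
$$z(U\cap L)\le G_b:=z^+(I_{a+1}\cup\dots\cup I_b)-z^-(I_a\cup\dots\cup I_{b-1}).$$
Since $R\le R_{i-h}$ on $L$, we get $\widehat R_i\le R_{i-h}+\max_{b\ge j}G_b^+/d_b$.

The mean of $G_b$ is $\mu(n_b-n_a)$. This is at most $1$ in the balanced case, and at most $3+2\varepsilon d_b$ in the tapered case by (7). Each of the two sums in $G_b$ has a fixed starting point and between $d_b$ and $2d_b$ terms. Applying (6) to the centered sums gives
$$\mathbb E\max_{b\ge j}\frac{(G_b-\mathbb EG_b)^2}{d_b^2}\lesssim\frac1h.$$
This proves (8) in Case 1.

*Case 2: $i\le h$.* Now $R_{i-h}=R_1$, and we use $L=[n]$. Let $N_b$ count the indices before $I_b$, and redefine
$$G_b=z^+([N_b+n_b])-z^-([N_b]).$$
Then $\mathbb EG_b=\mu n_b$, and (P2) gives
$$\widehat R_i\le R_1+\max_{b\ge j}\frac{G_b^+}{N_b+1}.\tag{9}$$
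In the tapered case, (7) gives $n_b\le2+2\varepsilon(N_b+1)$. In the balanced case with $j\ge2$, we have $n_b\le\min\{k,N_b+1\}$. In both cases,
$$i\le N_b+n_b\le4(N_b+1),\qquad\Big(\frac{\mathbb EG_b}{N_b+1}\Big)^2\lesssim\frac1i+\beta_i.$$
Each sum in $G_b$ is either empty or has between $i/8$ and $4(N_b+1)$ terms. Thus (6) again proves (8).

It remains to consider $i\in I_1$ in the balanced case, where $\beta_i=1$. Optimizing the $i$th coordinate alone shows that $\widehat R_i=\max\{y_i,\max_{I_2}\widehat R\}$. The right side of (9) with $j=2$ bounds all of $\widehat R$ on $I_2$, and its random term has bounded second moment. So (8) holds here too.

We now choose $h$ for each $i$ from $6k,12k,24k,\dots$. Call $h$ *admissible* for $i$ if $R_{i-h}-R_i\le h^{-1/2}$. Since $\sum_i(R_{i-h}-R_i)\le hV$, a given $h$ is inadmissible for at most $Vh^{3/2}$ indices.

If $6k$ is inadmissible for $i$, take $h=6k$. The first two terms of (8) then total at most $2(R_{i-6k}-R_i)^2$. Otherwise, start at $6k$ and double $h$ until either $h\ge H:=(n/V)^{2/3}$ or $2h$ is inadmissible. The first two terms then total at most $2/h$. Their sum over all such indices is at most
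$$\frac{2n}H+\sum_{h<H}\frac2h\,V(2h)^{3/2}\lesssim\frac nH+V\sqrt H\asymp(nV^2)^{1/3},$$
where $h$ runs over the geometric grid. The last two terms of (8) sum to $\lesssim\log n+\beta$. ∎

### 5.3. Proof of Proposition 2

Let $D=\lfloor\sqrt{kn/V}/10\rfloor$. For large $C_0$, condition (1) gives $8k\le D\le n/12$. Keep the tiers containing the indices $\lceil n/3\rceil+lD\le2n/3$, for $l=0,1,\dots$, and split every other tier into singletons. This defines $\mathcal T'$. In this proof, $\widehat R$ and $e$ refer to $\mathcal T'$.

Call the singletons between two consecutive kept tiers a *run*. There are at least $n/(6D)$ runs, each of length at least $D-2k\ge D/2$.

Consider the event that
$$\Delta\le k/24\qquad\text{and}\qquad\min\{z^+(I),z^-(I)\}\ge k/12\ \text{ for every kept tier }I.\tag{10}$$
Each of $z^+(I)$ and $z^-(I)$ has mean at least $\mu k/4>k/11$ and variance at most $k$. There are at most $n/k$ kept tiers. By Chebyshev's inequality and $\mathbb E\Delta^2\le16n$, the event fails with probability $\lesssim n/k^2$. For large $C_0$, it therefore holds with probability at least $1/2$.

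We claim that $\widehat R$ is constant on every run when (10) holds. Suppose instead that $\widehat R_i>\widehat R_{i+1}=s$, where $i$ and $i+1$ lie in the run between kept tiers $I$ and $I'$. Then $U_s=[i]$. Define
$$A=\{l\in I:z_l<0\}\cup\{l\text{ in the run}:l\le i\},$$
$$A'=\{l\text{ in the run}:l>i\}\cup\{l\in I':z_l>0\}.$$
Both $U_s\setminus A$ and $U_s\cup A'$ are upper sets. By (P3),
$$\bar y(A')\le s\le\bar y(A).$$
On the other hand, (10) gives $z(A)\le-k/24$ and $z(A')\ge k/24$. The interval formed by $I$, the run, and $I'$ has at most $2D$ indices, and $R$ varies on it by at most $4VD/n$. Hence
$$\bar y(A')-\bar y(A)\ge\frac k{24D}-\frac{4VD}n>0,$$
because $D^2\le kn/(100V)$. This contradiction proves the claim.

Let $\ell=\lfloor D/4\rfloor\ge k$. Each run contains $\ell$ disjoint pairs $(i,i+\ell)$. On the event (10), each pair satisfies
$$e_{i+\ell}-e_i=R_i-R_{i+\ell}\ge V\ell/(2n).$$
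Each run therefore contributes $\gtrsim V^2D^3/n^2$ to $\|e\|^2$. Summing over the runs gives $r_{\mathcal T'}(R)\gtrsim V^2D^2/n\asymp kV$. ∎

### 5.4. Proof of Theorem 2

Write $W=W_{\mathcal T}(V)$ and
$$\Lambda=\max\Big\{\sum_{j:\,n_j\ge2}n_jw_j:\ 0\le w_j\le1,\ \sum_jw_j\le V\Big\}.$$
The theorem rests on two lemmas, proved afterward.

**Lemma 3.** *We have $W\ge\log n$, $W\gtrsim\min\{n,(nV^2)^{1/3}\}$, and $W\gtrsim\Lambda\min\{1,V\}$.*

**Lemma 4.** *If $R_1-R_n\le V$, then*
$$\mathbb E\Phi\lesssim W+\min\big\{V\sqrt{nW},\ (nV^2)^{1/3}+\Lambda\big\}.$$

*Proof of Theorem 2, upper bound.* If $V>n$, then $\mathbb E\Phi\le\mathbb E\|z\|^2=n\lesssim W$. If $V\le n$, Lemma 3 gives
$$\frac{V\sqrt{nW}}W\lesssim\min\Big\{\Big(\frac{nV^2}{\log n}\Big)^{1/2},(nV^2)^{1/3}\Big\},\qquad\frac{(nV^2)^{1/3}+\Lambda}W\lesssim\max\Big\{1,\frac1V\Big\}.$$
By Lemma 4, $\mathbb E\Phi\lesssim W\max\{1,\gamma\}$ for every $R$ of range at most $V$. Now apply Lemma 1.

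*Lower bound.* We may assume that $\gamma$ exceeds a large constant. Then $V<1$, and $n$ is large because $\gamma\le n^{1/5}$. Put
$$\rho=(nV^2)^{1/3}+\log n,\qquad k=\lceil\sqrt{n\rho}\,\rceil,$$
and note that $\gamma\asymp\min\{V\sqrt{n/\rho},1/V\}$. We have $k^2/n\ge\log n$ and
$$n/(kV)\ge n/k\ge nV/k\gtrsim\gamma.$$
So (1) holds and $k\le n/12$.

Let $\mathcal T$ be $k$-tapered. Every $R$ of range at most $V$ satisfies $\sum_i(R_{i-6k}-R_{i+6k})^2\le12kV^2$. Proposition 1 therefore gives $W_{\mathcal T}(V)\lesssim\rho+kV^2$. Proposition 2, applied at $R_i=V(1-i/n)$, gives $W_{\mathcal T'}(V)\gtrsim kV$. The ratio is $\gtrsim\min\{kV/\rho,1/V\}\asymp\gamma$. ∎

*Proof of Lemma 3.* At $R=0$, we have
$$\|\mathrm{proj}_S\,z\|^2=\max_{x\in S}\{2\langle z,x\rangle-\|x\|^2\},\qquad\mathbb E\|\mathrm{proj}_S\,z\|^2\le W.\tag{11}$$
Since $S$ contains all nonincreasing vectors, the harmonic identity gives $W\ge\log n$.

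For the second bound, we may assume $V\le n$, since $W$ is nondecreasing in $V$. Apply Lemma 2 at $R_i=V(1-i/n)$. Approximating this vector by a constant on an interval of length $\ell$ incurs squared error at least $V^2(\ell^3-\ell)/(12n^2)$. By convexity,
$$m\ge\|u-R\|^2\ge\frac{V^2}{12n^2}\Big(\frac{n^3}{m^2}-n\Big).$$
Thus either $m\ge n/2$ or $m^3\ge nV^2/16$. In both cases, $W\ge m/4\gtrsim(nV^2)^{1/3}$.

For the third bound, take any $w$ feasible for $\Lambda$. Let $R$ drop by $w_j$ in the middle of each tier with $n_j\ge2$, and nowhere else. Such a tier contains $\lfloor n_j/2\rfloor$ disjoint pairs $i<l$ on opposite sides of the drop. If $z_l-z_i\ge1$, then $y_i\le y_l$, so (P4) gives $e_l-e_i\ge w_j$. Therefore
$$W\gtrsim\sum_{j:\,n_j\ge2}n_jw_j^2.$$
If $V\le1$, put weight $V$ on a largest tier to get $W\gtrsim V\Lambda$. If $V>1$, put weight $1$ on the $\min\{\lfloor V\rfloor,p\}$ largest tiers. The sum is then at least $\Lambda/2$. ∎

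*Proof of Lemma 4.* Let $\Phi^\circ$ be the maximum of $F$ over $S^\circ=S\cap[R_n,R_1]^n$. For $x\in S$, let $x^\circ$ be its coordinatewise truncation to $[R_n,R_1]$. Both $x^\circ$ and $x-x^\circ$ are obtained by applying a nondecreasing function to the coordinates of $x$, so both lie in $S$. Also $\langle x-x^\circ,x^\circ-R\rangle\ge0$. By (11), $F(x)\le F(x^\circ)+\|\mathrm{proj}_S\,z\|^2$, and hence
$$\mathbb E\Phi\le W+\mathbb E\Phi^\circ.$$

For $x\in S^\circ$, put $X_s=\{i:x_i>s\}$ and $T_s=\{i:R_i>s\}$. Integrating coordinate by coordinate shows that
$$F(x)=2\int_{R_n}^{R_1}\Big[z(X_s)-z(T_s)-\sum_{i\in X_s\triangle T_s}|R_i-s|\Big]\,ds.\tag{12}$$
The indicator of $X_s$ lies in the convex cone $S$, so $z(X_s)\le\sqrt n\,\|\mathrm{proj}_S\,z\|$. Since $\mathbb Ez(T_s)=0$, we obtain the first bound, $\mathbb E\Phi^\circ\le2V\sqrt{nW}$.

For the second bound, let $x\in S^\circ$ have windows $[a_j,b_j]$, and put $w_j=\min\{b_j-a_j,1\}$. These weights are feasible for $\Lambda$ and vanish on singleton tiers. By (2),
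$$F(x)\le F(\tilde x)+\sum_i\big[2z_i(x_i-\tilde x_i)-(x_i-\tilde x_i)^2\big].$$
For $i\in I_j$, the summand is at most $\min\{2|z_i|(b_j-a_j),z_i^2\}\le(1+z_i^2)w_j$. Let $\zeta_j=(\sum_{i\in I_j}z_i^2-2n_j)^+$. Since $\sum_jw_j^{3/2}\le V$, Hölder's inequality gives
$$F(x)\le F(\tilde x)+3\Lambda+\|\zeta\|_3V^{2/3}.\tag{13}$$
Because $\mathbb E\exp((z_1^2-2)/4)<1$, we have $\mathbb P(\zeta_j>t)\le\exp(-t/4)$. Thus $\mathbb E\|\zeta\|_3\lesssim n^{1/3}$.

It remains to bound the maximum of $F$ over nonincreasing vectors in $S^\circ$. For these vectors, both $X_s$ and $T_s$ are initial intervals. Fix $\eta>0$, and let $h(s)=\#\{i:|R_i-s|<\eta\}$. Consider separately $X_s\supseteq T_s$ and $X_s\subseteq T_s$. In each case, the integrand of (12) is at most
$$\sup_{t\ge0}\{Z_t-\eta(t-h(s))^+\}\le\max_{t\le h(s)}Z_t+\sup_{t\ge0}\{Z_{h(s)+t}-Z_{h(s)}-\eta t\}$$
for a standard Gaussian random walk $Z$ that does not depend on $x$.

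The first term on the right has mean at most $2\sqrt{h(s)}$. By the exponential martingale inequality, the second exceeds $a>0$ with probability at most $\exp(-2\eta a)$, so its mean is at most $1/(2\eta)$. Since $\int h(s)\,ds\le2n\eta$, the Cauchy–Schwarz inequality gives
$$\mathbb E\max_{x\in S^\circ}F(\tilde x)\lesssim\sqrt{Vn\eta}+V/\eta.$$
At $\eta=(V/n)^{1/3}$, this is of order $(nV^2)^{1/3}$. Substituting into (13) completes the proof. ∎

### 5.5. Proof of Theorem 3

Let $\mathcal T$ be balanced with largest tier size $k$. For $i\in I_1$, the singleton $\{i\}$ is an upper set, so (P2) gives $e_i\ge z_i$. Hence, for every $R$,
$$r\ge n_1/2\ge k/4.\tag{14}$$

*Worst-case risk.* For $V\ge1$, the bound follows from Theorem 2. For $V<1$, (14) gives $\Lambda\le kV\le4W$. Lemmas 3 and 4 then give $\mathbb E\Phi\lesssim W$, and Lemma 1 applies. The trivial refinement gives the lower bound.

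*Pointwise upper bound.* Take $m$ and $u$ from Lemma 2. Let $\tilde R$ be the vector in (2) for $x=\widehat R$, and put
$$g=\widehat R-\tilde R,\qquad\omega_i=|e_i|+|R_i-u_i|.$$
Then $|g_i|$, $|\widehat R_i-u_i|$, and $|\tilde R_i-u_i|$ are all at most $\omega_i$, and $\mathbb E\|\omega\|^2\le9r$.

On each interval $J$ of the partition, $\tilde R-u$ is nonincreasing. Its inner product with $z_J$ is therefore at most $\|\omega_J\|$ times the norm of the projection of $z_J$ onto the nonincreasing vectors. The harmonic identity gives
$$\mathbb E\langle z,\tilde R-u\rangle\le\sqrt{m(1+\log n)}\cdot3\sqrt r\lesssim r\sqrt{\log n}.$$

Let $u_J$ denote the value of $u$ on $J$. The indices $i\in J$ for which $u_J+t$ lies strictly between $\widehat R_i$ and $\tilde R_i$ belong to a single tier, and they satisfy $\omega_i>|t|$. Thus
$$\sum_{i\in J}|g_i|\le\int_{\mathbb R}\min\{k,\ \|\omega_J\|^2/t^2\}\,dt=4\sqrt k\,\|\omega_J\|.$$
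With $\xi$ as in (4), it follows that $\langle z,g\rangle\le(4\lambda\sqrt{km}+\|\xi\|)\|\omega\|$. Taking $\lambda=(n/(kr))^{1/4}$ and using (14), we get
$$\mathbb E\langle z,g\rangle\lesssim\lambda\sqrt k\,r+\sqrt{nr}/\lambda\asymp r\,(kn/r)^{1/4}\lesssim n^{1/4}r.$$
Hence $\mathbb E\langle z,e\rangle=\mathbb E\langle z,\tilde R-u\rangle+\mathbb E\langle z,g\rangle\lesssim n^{1/4}r$. Lemma 1 gives the upper bound.

*Pointwise lower bound.* For large $n$, take a balanced design with $\lfloor\sqrt{n/C_0}\rfloor$ tiers, and let $R_i=V(1-i/n)$ with $V=n^{1/4}$. Then $k\asymp\sqrt n$ and (1) holds. Proposition 1 and (5) give $r_{\mathcal T}(R)\lesssim n^{1/2}$. Proposition 2 gives a refinement with $r_{\mathcal T'}(R)\gtrsim n^{3/4}$. ∎

## 6. Discussion

The fineness of a truthful report does not determine the accuracy of the resulting scores. The loss comes from the projection rule, since a conference holding the finer report could always merge tiers again. In our examples, the harm is done by a few large tiers surrounded by completely ranked papers. An author who may rank some papers precisely and leave others grouped could produce this pattern.

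The results have three limitations. They assume Gaussian noise, as the conjecture does. We have not optimized the constants, and the proofs of the lower bounds need far more items than one author submits to a conference. Finally, the harmful refinements are intermediate rankings. They refute the conjecture for nested cones, but do not decide the narrower pointwise comparison between a coarse ranking and the complete one that is also proposed in Su (2022, Section 4).

It would be useful to know the smallest number of papers for which splitting a tier increases the risk. Another question is whether a truthful estimator can correct for unequal tier sizes while keeping the accuracy of projection on every design.
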